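# The Prediction-Access Ratio Beyond Gaussian Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner who allocates a scarce good can raise welfare by predicting better or by serving more people. Perdomo (2024) determined the ratio of these two gains, up to a factor of four, when features are Gaussian and outcomes are linear in the features. The ratio is roughly $\gamma/\alpha$, where $\gamma^2$ is the variance explained and $\alpha$ is the fraction served.

We show that neither Gaussianity nor linearity is needed. For populations driven by many weak features, which may be discrete and may interact, we determine the ratio with its exact leading constant. With $n$ current and $k$ new features of comparable influence, the relative error is $O(1/k+\sqrt{\log(1/\alpha)/n})$, and both terms are optimal. We also identify how dominant features change the formula, extend the corresponding theorem for binary outcomes, and find the exact worst case when nothing is assumed about the new features.

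## 1 Introduction

Public programs often rank people by predicted benefit and serve those at the top. An agency with extra funds can spend them on a better ranking or on more places. Perdomo [Per24] introduced the *prediction-access ratio* to compare these options, and proved that access is far more valuable when places are scarce.

That proof uses a closed form for welfare in a Gaussian linear model. Administrative records, however, consist largely of indicators, categories and counts, and their effects need not add up. Scarce goods also go to the tail of the score distribution, where Gaussian approximations are least reliable. This raises the question:

<p align="center"><i>For which populations does scarcity make access more valuable than prediction, and by how much?</i></p>

### 1.1 Overview of Framework & Contributions

Treating a unit improves welfare by $w$, normalized to have mean $\mu$ and variance one. The planner treats at most a fraction $\alpha$ of the units, using features that explain a fraction $\gamma^2$ of the variance. The prediction-access ratio is

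$$
\mathrm{PAR}=\frac{\text{welfare gained by raising }\alpha\text{ to }\alpha+\Delta_\alpha}{\text{welfare gained from new features that raise }\gamma\text{ to }\gamma+\Delta_r}.
$$

Let $z=\Phi^{-1}(1-\alpha)$. In the Gaussian linear model with $\mu>0$, $\alpha+\Delta_\alpha<0.05$ and $\Delta_\alpha\le4\alpha$, [Per24, Theorem 3.6] places the PAR between $1/4$ and $1$ times

$$
\frac1\alpha\Big(\gamma+\frac\mu z\Big)\frac{\Delta_\alpha}{\Delta_r}.\tag{1}
$$

Our main result contains this theorem as a special case.

**Theorem 1.1 (Informal).** *Let $w$ be a sum of bounded terms in independent features, where each term involves $O(1)$ features and each feature enters $O(1)$ terms. Suppose the planner observes $n$ features and may add $k$ more, all of comparable influence. Then the PAR equals its Gaussian value times*

$$
1+O\Big(\frac1k+\sqrt{\frac{\log(1/\alpha)}n}\Big),
$$

*whenever this error is small. Neither error term can be improved.*

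The formal statement, Theorem 3.4, assumes only a condition on the cumulants of the two predictors. It does not follow from a central limit theorem. The gain from prediction is a difference of two welfare values that agree up to a relative amount $k/n$. A normal approximation to each has relative error $n^{-1/2}$ at best in general, so that route needs $k\gg\sqrt n$. We need only that $k$ exceed a constant, and $\alpha$ may be exponentially small in $n$.

The second theorem of [Per24] extends as well.

**Theorem 1.2 (Informal).** *Let $w$ indicate whether a linear score in many weak independent features is positive. Then, for small budgets and small steps, $\mathrm{PAR}=\alpha^{-1/(1-\gamma^2)+o(1)}\Delta_\alpha/\Delta_r$.*

### 1.2 Implications & Limitations

The cost-benefit rule of [Per24] therefore applies well beyond the model in which it was derived. We also determine two ways in which it changes.

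**Dominant Features.** Suppose a few strong, bounded features are observed, and the weak ones explain only $\sigma^2<\gamma^2$. For small budgets and small steps, $\gamma/\alpha$ then becomes $\sigma^2/(\gamma\alpha)$ (Theorem 3.6). The Gaussian formula undervalues prediction by the factor $\gamma^2/\sigma^2$.

**Targeted Measurements.** New features may be informative mainly about people near the cutoff. They can reduce the ratio to $O(\sqrt{\log(1/\alpha)})$ even when the current score is exactly Gaussian (Theorem 5.1). Some assumption on the new information is therefore necessary.

**Scope.** As in [Per24], the planner knows the conditional mean of $w$, and costs are treated separately. Our absolute constants are not optimized, so the bounds give rates rather than numerical guarantees for a particular program.

## 2 Related Work

**Prediction and Allocation.** The closest work is [Per24]. Fischer-Abaigar, Kern and Perdomo [FKP25] bound the PAR for identifying the worst-off, in Gaussian and log-normal models. Fischer-Abaigar, Aiken, Kern and Perdomo [FAKP26] point out that Gaussian assumptions limit this theory, and develop empirical tools instead. We know of no earlier two-sided bound on the PAR for discrete features or interacting effects.

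**Economics and Learning Theory.** Sanchez-Becerra [San23] bounds the gain from targeting by the variance of the conditional effect. Margin inequalities [AT07] bound decision loss by prediction error, and Garg and Li [GL26] prove such bounds for allocation. The exponent $4/3$ in Theorem 5.1 is the one familiar from margin inequalities. That theorem adds the exact worst case and its dependence on the budget.

**Probability and Risk.** Optimal welfare is a multiple of expected shortfall [RU02]. The sensitivity of such risk measures to small perturbations is classical when the score has a smooth density [GLS00, MW02]. Our scores need not have a density.

Our hypothesis is a cumulant condition of the type in [SS91], imposed also on the difference between two predictors. The saddlepoint method comes from Cramér [Cra38] and Daniels [Dan54]. El Karoui and Jiao [EJ09] showed that $\mathbb E(X-t)_+$ admits a corrected normal approximation with additive error $O(1/n)$, even for lattice sums. We need a relative-error version in the far tail, together with a way to compare two such approximations. For interacting features we use a standard style of induction for zero-free partition functions; see [SS05, Bar24].

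## 3 Fine-Grained Models & Real-Valued Outcomes

### 3.1 Model Definition and Technical Preliminaries

**Definition 3.1 (Targeting Problem).** Let $\mathbb Ew=\mu$ and $\operatorname{Var}w=1$. Let $x^{(0)}$ be the current features, and let $x^{(1)}$ be richer features that determine $x^{(0)}$. For $i=0,1$, put $f_i=\mathbb E[w\mid x^{(i)}]$, $\gamma_i^2=\operatorname{Var}f_i$, and

$$
V_i(\alpha)=\max\big\{\mathbb E[w\,\pi(x^{(i)})]:\ 0\le\pi\le1,\ \mathbb E\pi\le\alpha\big\}.
$$

Write $\gamma=\gamma_0>0$, $\Delta_r=\gamma_1-\gamma_0>0$, and $\delta^2=\gamma_1^2-\gamma_0^2=\mathbb E(f_1-f_0)^2$. For $\Delta_\alpha>0$, define

$$
\mathrm{PAR}=\frac{V_0(\alpha+\Delta_\alpha)-V_0(\alpha)}{V_1(\alpha)-V_0(\alpha)},
$$

with value $\infty$ if the denominator vanishes. Policies may randomize because discrete scores have ties.

**Technical Preliminaries.** Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $z_a=\Phi^{-1}(1-a)$ and $z=z_\alpha$. For $\alpha\le0.4$, we have $z>1/4$ and $z\asymp\sqrt{\log(1/\alpha)}$. The hazard rate $h=\phi/(1-\Phi)$ is $1$-Lipschitz and satisfies $t\le h(t)\le t+1/t$ for $t>0$. Unless stated otherwise, $c$, $C$ and all implied constants are positive and absolute.

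For a random variable $X$, let $q_X(a)$ be its $(1-a)$-quantile, and set

$$
W_X(\alpha)=\int_0^\alpha q_X(a)\,da=\min_t\big\{\alpha t+\mathbb E(X-t)_+\big\}.\tag{2}
$$

The minimizers in (2) are exactly the $(1-\alpha)$-quantiles [RU02]. An optimal policy treats the highest positive scores. Hence, if $\mu\ge0$ and $q_{f_i-\mu}(\alpha)>0$,

$$
V_i(\alpha)=\alpha\mu+W_{f_i-\mu}(\alpha).\tag{3}
$$

Our hypothesis measures the size of the pieces from which the predictors are built. Write $K_X(\zeta)=\log\mathbb Ee^{\zeta X}$.

**Definition 3.2 (Grain).** A function $K$ is *$(\sigma,\tau)$-regular* if it is analytic on the complex disc $|\zeta|<1/\tau$, real for real $\zeta$, and satisfies

$$
|K(\zeta)-\sigma^2\zeta^2/2|\le\sigma^2\tau|\zeta|^3
$$

on that disc. A centered variable $X$ with variance $\sigma^2$ *has grain $\tau$* if $K_X$ exists on the disc and is $(\sigma,\tau)$-regular. A centered pair $(X_0,X_1)$ with $\operatorname{Var}X_1-\operatorname{Var}X_0=\delta^2$ *has grain $\tau$* if $X_0$ does and $K_{X_1}-K_{X_0}$ is $(\delta,\tau)$-regular.

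Gaussian pairs have grain $\tau$ for every $\tau>0$. The next proposition gives other examples.

**Proposition 3.3 (Models with Small Grain).**

*(a) Linear models. Let $w=\mu+\sum_j\beta_jx_j$ with independent centered features. Suppose each $\xi_j=\beta_jx_j$ satisfies $\mathbb E[\xi_j^2e^{|\xi_j|/B}]\le3\,\mathbb E\xi_j^2$, as holds when $|\xi_j|\le B$. Then every sum of a subset of the $\xi_j$ has grain $14B$. So does $(f_0-\mu,f_1-\mu)$, for any nested sets of observed features.*

*(b) Nonlinear models. Let $x_1,\dots,x_d$ be independent blocks of features with arbitrary distributions, and let $w=\mu+\sum_eg_e(x)$ with $\mathbb Eg_e=0$ and $|g_e|\le B$. Suppose each term depends on at most $D$ blocks and each block enters at most $D$ terms. Let $x^{(0)}$ record some function of each block, and let $x^{(1)}$ record a finer function of each block. Then $(f_0-\mu,f_1-\mu)$ has grain $140D^3B$.*

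Part (b) allows any dependence within a block. It covers new features that are correlated with old ones, and more accurate measurements of existing features. "Comparable influence" in Theorem 1.1 means $\gamma^2\asymp nB^2$ and $\delta^2\asymp kB^2$.

### 3.2 The Prediction-Access Ratio for Fine-Grained Models

Let $\bar z$ be the average of $z_a$ over $a\in[\alpha,\alpha+\Delta_\alpha]$, and define

$$
\mathrm{PAR}_{\rm G}=\frac{\mu+\gamma\bar z}{\phi(z)}\cdot\frac{\Delta_\alpha}{\Delta_r}.
$$

This is the exact ratio in the Gaussian linear model, by [Per24, Proposition 3.5].

**Theorem 3.4 (Prediction-Access Ratio, Fine-Grained Models).** *Let $\mu\ge0$ and $\alpha+\Delta_\alpha\le0.4$, and let $(f_0-\mu,f_1-\mu)$ have grain $\tau$. If*

$$
\eta:=\frac{\tau^2}{\delta^2}+\frac{\tau z}\gamma\le c,
$$

*then*

$$
\mathrm{PAR}=(1+O(\eta))\,\mathrm{PAR}_{\rm G}.
$$

*If also $\Delta_\alpha\le4\alpha$, then*

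$$
\mathrm{PAR}=\big(1+O(\eta+z^{-2})\big)\,\frac1\alpha\Big(\gamma+\frac\mu z\Big)\frac{\Delta_\alpha}{\Delta_r}.
$$

*If we assume only $\tau z/\gamma\le c$, we still have $\mathrm{PAR}\ge c\,\mathrm{PAR}_{\rm G}/(1+\tau^2/\delta^2)$.*

*Proof Sketch.* We write $\mathbb E(X-t)_+$ as a contour integral and discard frequencies above order $1/\tau$. This changes welfare by only $O(\tau^2\phi(z)/\gamma)$, even for lattice scores. The truncated integral makes sense for every regular function $K$, whether or not $K$ comes from a distribution. We can therefore interpolate linearly between the cumulant generating functions of the two predictors and differentiate the smoothed welfare along the path. The derivative carries a factor $\delta^2$, so the saddlepoint error is small relative to the gain itself. Appendix A gives the full proof.

**Discussion.** For Gaussians we may let $\tau\to0$, which recovers the formula behind (1). In general, the PAR is asymptotic to (1) as $\eta,\alpha\to0$ with $\Delta_\alpha\le4\alpha$. The last claim shows that the lower bound, which is the one that justifies expanding access, holds up to a constant even for a single new feature of typical size.

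Both terms of $\eta$ are needed. In the next result, $\tau^2/\delta^2\asymp1/k$ and $\tau/\gamma\asymp n^{-1/2}$.

**Proposition 3.5 (Optimality of the Error).** *Consider linear models with $\mu=0$, equal coefficients, and $n$ current and $k$ new i.i.d. features. Take $\Delta_\alpha=\alpha$.*

*(a) Let the features be uniform signs. For every odd $k$ and all large $n$, some $\alpha\in[0.1,0.2]$ has $|\mathrm{PAR}/\mathrm{PAR}_{\rm G}-1|\ge c/k$.*

*(b) Fix a bounded feature distribution with mean zero, variance one and third moment $m_3>0$. Let $k=3n$ and $\alpha=e^{-ns^2/2}$. Then, as $s\downarrow0$,*

$$
\lim_{n\to\infty}\mathrm{PAR}/\mathrm{PAR}_{\rm G}=1+m_3s/6+o(s).
$$

**Dominant Features.** The same proof handles scores that are far from Gaussian, such as multimodal ones.

**Theorem 3.6 (Prediction-Access Ratio, Dominant Features).** *Let $f_i=\mu+Y+X_i$, where $Y$ is centered, $|Y|\le\rho$, and $Y$ is independent of $(X_0,X_1)$. Let $(X_0,X_1)$ have grain $\tau$ and standard deviations $\sigma_0<\sigma_1$. Suppose $\mu\ge0$, $\Delta_\alpha\le4\alpha$, $\alpha+\Delta_\alpha\le0.4$, and*

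$$
\eta':=\frac{\tau^2}{\delta^2}+\frac{\tau z}{\sigma_0}+\frac\rho{\sigma_0z}\le c.
$$

*Then*

$$
\mathrm{PAR}=\big(1+O(\eta'+z^{-2})\big)\,\frac1\alpha\Big(\sigma_0+\frac\mu z\Big)\frac{\sigma_0+\sigma_1}{\gamma_0+\gamma_1}\cdot\frac{\Delta_\alpha}{\Delta_r}.
$$

## 4 Threshold Models & Discrete Outcomes

### 4.1 Model Definition

**Definition 4.1 (Threshold Model).** Let $w=\mathbf 1\{\mu+S+U+R>0\}$, where $S,U,R$ are independent and centered, and each has grain $\tau$. Their variances are $\gamma^2$, $\delta^2$ and $1-\gamma^2-\delta^2$. The planner currently observes $S$, and the improvement reveals $U$. Put $\Delta_r=\sqrt{\gamma^2+\delta^2}-\gamma$, and define $V_i$, $\mathrm{PAR}$ and $\eta$ by the same formulas as before.

Here $\mu$ and $\gamma$ describe the latent score, as in [Per24]. Gaussian components give the probit model. Proposition 3.3(a) supplies non-Gaussian examples.

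### 4.2 The Prediction-Access Ratio for Threshold Models

**Theorem 4.2 (Prediction-Access Ratio, Threshold Models).** *Fix $\gamma\in(0,1)$, $\mu\in\mathbb R$ and $\epsilon>0$. There is $t_0>0$ such that, whenever $\max\{\alpha,\Delta_r,\eta\}\le t_0$ and $\Delta_\alpha\le\alpha$,*

$$
\frac{\Delta_\alpha}{\Delta_r}\,\alpha^{-1/(1-\gamma^2)+\epsilon}\le\mathrm{PAR}\le\frac{\Delta_\alpha}{\Delta_r}\,\alpha^{-1/(1-\gamma^2)-\epsilon}.
$$

**Discussion.** This is the exponent of [Per24, Theorem 4.5], which also allows an arbitrarily small loss in the exponent. The greater advantage of access under binary outcomes thus does not depend on Gaussian features. The proof is in Appendix B.

## 5 Arbitrary Features & the Worst Case

We return to Definition 3.1. Suppose the planner knows only the distribution of $f_0$ and the additional explained variance $\delta^2\le1-\gamma^2$. These data determine $V_0$, so the next result gives the exact infimum of the PAR.

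**Theorem 5.1 (Largest Value of Prediction).** *Over all populations consistent with these data, the supremum of $V_1(\alpha)$ is*

$$
V^*(\alpha)=\sup_\pi\Big\{\mathbb E[f_0\pi]+\delta\sqrt{\mathbb E[\pi(1-\pi)]}\Big\},
$$

*where $\pi=\pi(f_0)\in[0,1]$ and $\mathbb E\pi\le\alpha$. If $f_0\sim\mathcal N(\mu,\gamma^2)$, $\mu\ge0$ and $\alpha\le0.4$, then*

$$
V^*(\alpha)-V_0(\alpha)\asymp\min\big\{\delta\sqrt\alpha,\ (\phi(z)\delta^4/\gamma)^{1/3}\big\}.
$$

**Discussion.** In the Gaussian case, take $\mu=0$ and $\Delta_\alpha=\Delta_r=\Delta\le\alpha$. Access gains at most $\Delta\gamma z$, and $\delta^2\ge2\gamma\Delta$. The infimum of the PAR is therefore

$$
O\Big(z\sqrt{\gamma\Delta/\alpha}+(\gamma^2z^2\Delta/\alpha)^{1/3}\Big)=O\big(\sqrt{\log(1/\alpha)}\big).
$$

So the condition on $K_{X_1}-K_{X_0}$ in Definition 3.2 cannot be dropped. The proof is in Appendix C.

## A Supporting Arguments for Fine-Grained Models

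### A.1 Models with Small Grain: Proof of Proposition 3.3

Suppose $K$ is analytic on $|\zeta|<r$, real on the real axis, has leading term $\sigma^2\zeta^2/2$, and satisfies $|K|\le3\sigma^2|\zeta|^2$. The Schwarz lemma, applied to $K/\zeta^2-\sigma^2/2$, shows that $K$ is $(\sigma,3.5/r)$-regular. It suffices to prove bounds of this form.

**Linear Models.** Let $s_j^2=\mathbb E\xi_j^2$. The hypothesis gives $s_j^3\le\mathbb E|\xi_j|^3\le2Bs_j^2$, so $s_j\le2B$. For $|\zeta|<r=1/(4B)$, the inequality $|e^y-1-y|\le|y|^2e^{|y|}/2$ gives

$$
|\mathbb Ee^{\zeta\xi_j}-1|\le\tfrac32s_j^2|\zeta|^2\le\tfrac38.
$$

Hence $|K_{\xi_j}|\le3s_j^2|\zeta|^2$. Summing over any set of features, in particular the current ones and the new ones, proves (a).

**Nonlinear Models.** Let $|\zeta|<r=1/(40D^3B)$ and $\vartheta=1/(10D^3)$. Consider any sum $F$ of terms with the stated size and degree bounds, under any product measure. We claim:

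1. Adding one term, within these bounds, multiplies $\mathbb Ee^{\zeta F}$ by a number within $\vartheta$ of $1$. In particular, $\mathbb Ee^{\zeta F}\ne0$.
2. For every set $N$ of at most $D^2$ blocks, $|\mathbb E[e^{\zeta F}\mid x_N]|\le2|\mathbb Ee^{\zeta F}|$.

We use induction on the number of terms of $F$. For the second claim, delete the at most $D^3$ terms that involve $N$, under both the original and the conditioned product measure. The two remaining expectations are equal. By the first claim for smaller sums, the ratio in question is at most $((1+\vartheta)/(1-\vartheta))^{D^3}<2$. For the first claim, condition on the blocks of the added term $g$ and use the second claim:

$$
|\mathbb E[(e^{\zeta g}-1)e^{\zeta F}]|\le2rB\cdot2|\mathbb Ee^{\zeta F}|=\vartheta|\mathbb Ee^{\zeta F}|.
$$

Now refine the observations one block at a time, first from nothing to $x^{(0)}$ and then to $x^{(1)}$. By independence, each intermediate centered predictor is a sum $F$ of the above kind. One step changes $F$ to $F+u$, where $|u|\le2DB$ and $u$ depends on at most $D^2$ blocks. The tower property gives $\mathbb E[ue^{\zeta F}]=0$. Since $|\zeta u|\le1/20$, the second claim yields

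$$
\left|\frac{\mathbb Ee^{\zeta(F+u)}}{\mathbb Ee^{\zeta F}}-1\right|=\frac{|\mathbb E[(e^{\zeta u}-1-\zeta u)e^{\zeta F}]|}{|\mathbb Ee^{\zeta F}|}\le2|\zeta|^2\,\mathbb Eu^2\le\frac1{200}.
$$

Thus $|K_{F+u}-K_F|\le3|\zeta|^2\mathbb Eu^2$. The increments $u$ are orthogonal, so their variances sum to $\gamma^2$ in the first phase and to $\delta^2$ in the second. This proves (b). ∎

### A.2 Prediction-Access Ratio: Proof of Theorems 3.4 and 3.6

Let $K$ be $(\sigma,\tau)$-regular and put $T=1/(400\tau)$. Let $\Gamma$ be the semicircle from $-iT$ to $iT$ in the right half-plane. Define

$$
A[H](t)=\frac1{2\pi i}\int_\Gamma H(\zeta)e^{K(\zeta)-\zeta t}\,d\zeta,\qquad A_j=A[\zeta^{-j}]\quad(j=0,1,2).
$$

The $A_j$ are real, with $A_2'=-A_1$ and $A_1'=-A_0$. They serve as a smoothed density, tail probability and expected excess, for $j=0,1,2$ respectively. A bar denotes averaging over $Y$, so that $\bar A[H](t)=\mathbb EA[H](t-Y)$. Call $H$ a *weight* if it is analytic on $|\zeta|<1/\tau$ and satisfies $|H(\zeta)-1|\le2\tau|\zeta|$ there.

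We prove the next lemma in Section A.4.

**Lemma A.1 (Smoothed Value).** *Let $|Y|\le\rho$, $\alpha\le0.4$, and $\eta_1=\tau z/\sigma+\rho/(\sigma z)\le c$. The equation $\bar A_1(t)=\alpha$ has exactly one solution $t_*$ in $[\sigma z/2,2\sigma z]$. For every weight $H$,*

$$
t_*=\sigma z\,(1+O(\eta_1)),\qquad\bar A[H](t_*)=\frac{\phi(z)}\sigma(1+O(\eta_1)).\tag{4}
$$

*If $K=K_X$ with $X$ independent of $Y$, then*

$$
q_{X+Y}(\alpha)=t_*+O(\tau)=\sigma z\,(1+O(\eta_1)),\tag{5}
$$

$$
W_{X+Y}(\alpha)=\alpha t_*+\bar A_2(t_*)+O(\tau^2\phi(z)/\sigma).\tag{6}
$$

We use the notation of Theorem 3.6. For Theorem 3.4, take $Y=0$, $\rho=0$ and $\sigma_i=\gamma_i$. Put $\eta_1=\tau z/\sigma_0+\rho/(\sigma_0z)$.

**Quantifying Prediction Improvement.** For $\theta\in[0,1]$, let

$$
K_\theta=K_{X_0}+\theta(K_{X_1}-K_{X_0}),\qquad\sigma_\theta^2=\sigma_0^2+\theta\delta^2.
$$

Then $K_\theta$ is $(\sigma_\theta,\tau)$-regular. Let $t_\theta$ be the root given by Lemma A.1, and put $\widetilde W_\theta=\alpha t_\theta+\bar A_2(t_\theta)$, with the integrals formed from $K_\theta$. The contour does not depend on $\theta$.

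By (4) with $H=1$, we have $\bar A_0(t_\theta)>0$. The implicit function theorem shows that $t_\theta$ is continuously differentiable. When we differentiate $\widetilde W_\theta$, the terms containing $dt_\theta/d\theta$ cancel, because $\bar A_1(t_\theta)=\alpha$. The function $H=2(K_{X_1}-K_{X_0})/(\delta^2\zeta^2)$ is a weight, so

$$
\frac{d\widetilde W_\theta}{d\theta}=\frac{\delta^2}2\bar A[H](t_\theta)=\frac{\delta^2\phi(z)}{2\sigma_\theta}(1+O(\eta_1)).
$$

Now $\int_0^1\delta^2/(2\sigma_\theta)\,d\theta=\sigma_1-\sigma_0$. At both endpoints the quantile is positive by (5), so (3) and (6) give

$$
V_1(\alpha)-V_0(\alpha)=\phi(z)\big[(\sigma_1-\sigma_0)(1+O(\eta_1))+O(\tau^2/\sigma_0)\big].
$$

We have $\sigma_0(\sigma_1-\sigma_0)\ge\min\{\delta^2,\sigma_0^2\}/3$ and $\tau^2/\sigma_0^2=O(\eta_1)$. Therefore

$$
V_1(\alpha)-V_0(\alpha)=(\sigma_1-\sigma_0)\phi(z)\big(1+O(\eta_1+\tau^2/\delta^2)\big).\tag{7}
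$$

This holds whether or not $\tau/\delta$ is small.

**Quantifying Access Improvement.** Let $a\in[\alpha,\alpha+\Delta_\alpha]$. If $a\le5\alpha$, then

$$
\log5\ge\int_{z_a}^zh(t)\,dt\ge\frac{z^2-z_a^2}2.\tag{8}
$$

Since $z_a>1/4$, this gives $z_a\asymp z$. So Lemma A.1 applies at level $a$ with error $O(\eta_1)$. When $\rho=0$, this follows from $z_a\le z$ alone, without the restriction $a\le5\alpha$. By (3), (5) and $\mu\ge0$,

$$
V_0(\alpha+\Delta_\alpha)-V_0(\alpha)=\Delta_\alpha(\mu+\sigma_0\bar z)(1+O(\eta_1)).\tag{9}
$$

**Combining the Bounds.** Dividing (9) by (7) proves the first and last claims of Theorem 3.4. If $\Delta_\alpha\le4\alpha$, then (8) gives $\bar z=z(1+O(z^{-2}))$. Also $\phi(z)=\alpha h(z)$ lies between $\alpha z$ and $\alpha z(1+z^{-2})$. Together with

$$
\sigma_1-\sigma_0=\Delta_r\,\frac{\gamma_0+\gamma_1}{\sigma_0+\sigma_1},
$$

these estimates give the remaining claim and Theorem 3.6. ∎

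### A.3 Optimality of the Error: Proof of Proposition 3.5

The PAR is invariant under scaling, so we work with the unnormalized sums $S_n$ and $S_{n+k}$.

(a) The gain from prediction is $G=W_{S_{n+k}}-W_{S_n}$. Almost everywhere, $G'=q_{S_{n+k}}-q_{S_n}$ is an odd integer. On $[0.1,0.2]$ both quantile functions are monotone and integer-valued, and they are $O(\sqrt n)$ by (5). They are therefore both constant on some interval of length $c/\sqrt n$. Across it, $G$ changes by at least $c/\sqrt n$.

The Gaussian gain $g(\alpha)=(\sqrt{n+k}-\sqrt n)\phi(z_\alpha)$ is $O(k/\sqrt n)$, and it changes by $O(k/n)$ across the same interval. For large $n$, one endpoint thus has $|G/g-1|\ge c'/k$, with $c'>0$ absolute. By (9), $\mathrm{PAR}/\mathrm{PAR}_{\rm G}=(1+o(1))g/G$, and the claim follows.

(b) Let $\Lambda$ be the cumulant generating function of one feature. For small $s$, put

$$
\psi(s)=\inf_{\lambda>0}\frac{\Lambda(\lambda)+s^2/2}\lambda=s+\frac{m_3s^2}6+o(s^2).
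$$

This is the positive point at which the Cramér rate function equals $s^2/2$. By Cramér's theorem, $q_{S_n}(a)/n\to\psi(s)$ uniformly for $a\in[\alpha,2\alpha]$. Jensen's inequality on the treated event gives

$$
q_{S_n}(\alpha)\le\frac{W_{S_n}(\alpha)}\alpha\le\inf_{\lambda>0}\frac{n\Lambda(\lambda)+\log(1/\alpha)}\lambda=n\psi(s).
$$

So $W_{S_n}(\alpha)/(\alpha n)\to\psi(s)$, and likewise $W_{S_{4n}}(\alpha)/(\alpha n)\to4\psi(s/2)$. Hence

$$
\mathrm{PAR}\to\frac{\psi(s)}{4\psi(s/2)-\psi(s)}=1+\frac{m_3s}6+o(s).
$$

Here $\Delta_r=\gamma$, so $\mathrm{PAR}_{\rm G}=\alpha\bar z/\phi(z)\to1$. ∎

### A.4 Supporting Technical Lemmas

**Lemma A.2 (Saddlepoint Estimates).** *There is an absolute constant $c_1>0$ with the following property. Let $K$ be $(1,\tau)$-regular. On $1/10\le t\le c_1/\tau$ there is a function $p(t)=\phi(t)e^{O(\tau t^3)}$ with $|(\log p)'(t)|\le2t$ such that, for every weight $H$,*

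$$
A[H](t)=p(t)(1+O(\tau t)),\qquad A_1(t)=\frac{p(t)}{h(t)}(1+O(\tau t)).\tag{10}
$$

*Both relative errors are at most $1/2$. If $K=K_X$, then also*

$$
\Pr[|X-t|\le x]\le C(x+\tau)e^{2tx}p(t)\quad\text{for all }x\ge0,\tag{11}
$$

$$
\mathbb E(X-t)_+=A_2(t)+O(\tau^2p(t)).\tag{12}
$$

*Proof.* **The saddlepoint.** For $|\zeta|\le2T$, Cauchy's estimate on the circle of radius $|\zeta|$ about $\zeta$ gives

$$
|K''(\zeta)-1|\le16\tau|\zeta|\le1/10.
$$

For $0\le t\le T/5$, there is thus a unique $\lambda\in[0,T/4]$ with $K'(\lambda)=t$. It satisfies $t/1.1\le\lambda\le t/0.9$ and $\lambda=t+O(\tau t^2)$. Put $I(t)=\lambda t-K(\lambda)$ and $p=e^{-I}/\sqrt{2\pi}$. Since $I(0)=0$ and $I'=\lambda$, the stated properties of $p$ hold, and $I(t)\le T^2/45$. From now on, let $1/10\le t\le T/5$.

Deform $\Gamma$ into the polygonal path through $-iT$, $\lambda-iT$, $\lambda+iT$ and $iT$. On the horizontal segments, $\operatorname{Re}(K(\zeta)-\zeta t)\le-T^2/3$. They contribute $O(Te^{-T^2/3})=O(\tau^2p(t))$. Therefore, when $H$ is a weight or one of $\zeta^{-1},\zeta^{-2}$,

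$$
A[H](t)=\frac{e^{-I(t)}}{2\pi}\int_{-T}^TH(\lambda+iu)\chi(u)\,du+O(\tau^2p(t)),\tag{13}
$$

where

$$
\chi(u)=e^{K(\lambda+iu)-K(\lambda)-iut}=\exp\Big(-u^2\int_0^1(1-s)K''(\lambda+isu)\,ds\Big).
$$

For $|u|\le T$, the bound on $K''$ gives

$$
|\chi(u)|\le e^{-u^2/3},\qquad|\chi(u)-e^{-u^2/2}|\le8\tau(\lambda+|u|)u^2e^{-u^2/3}.
$$

The last expression has integral $O(\tau t)$. For a weight, $|H(\lambda+iu)-1|\le2\tau(\lambda+|u|)$, and the first estimate in (10) follows. For the second, use

$$
\frac1{2\pi}\int_{\mathbb R}\frac{e^{-u^2/2}}{\lambda+iu}\,du=\int_0^\infty e^{-\lambda x}\phi(x)\,dx=\frac1{\sqrt{2\pi}\,h(\lambda)}.
$$

Replacing the integral in (13) by this one costs $O(\tau t/\lambda)$, which is a relative error $O(\tau t)$. Finally, $h(\lambda)=h(t)(1+O(\tau t))$. Choosing $c_1\le1/2000$ small enough completes the proof of (10).

**Concentration.** Suppose $K=K_X$. Let $\Pr_\lambda$ be the tilted law, with density $e^{\lambda X-K(\lambda)}$. Then

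$$
\mathbb Eg(X-t)=e^{-I(t)}\,\mathbb E_\lambda\big[e^{-\lambda(X-t)}g(X-t)\big].\tag{14}
$$

Under $\Pr_\lambda$, the characteristic function of $X-t$ equals $\chi$ on $[-T,T]$, and we write $\chi$ for it on all of $\mathbb R$. Esseen's inequality [Ess66] bounds the probability of any interval of length $1/T$ by $CT^{-1}\int_{-T}^T|\chi|$. Thus

$$
\Pr\nolimits_\lambda[X\in J]=O(1/T)\quad\text{for every interval }J\text{ of length }1/T.\tag{15}
$$

Covering $[t-x,t+x]$ by such intervals and using (14) proves (11).

**Discarding high frequencies.** Fourier inversion gives $e^{-\lambda x}x_+=\frac1{2\pi}\int e^{iux}(\lambda+iu)^{-2}du$. By (14),

$$
\mathbb E(X-t)_+=\frac{e^{-I(t)}}{2\pi}\int_{\mathbb R}\frac{\chi(u)}{(\lambda+iu)^2}\,du.
$$

Fix a smooth $\omega:\mathbb R\to[0,1]$ that vanishes on $[-1/2,1/2]$ and equals one outside $[-1,1]$. Split the integral using $1-\omega(u/T)$ and $\omega(u/T)$. The first part is $A_2(t)+O(\tau^2p(t))$ by (13), because $|\chi|\le e^{-T^2/12}$ on $T/2\le|u|\le T$. The second part is $e^{-I(t)}\mathbb E_\lambda\Psi(X-t)$, where

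$$
\Psi(x)=\frac1{2\pi}\int_{\mathbb R}e^{iux}\frac{\omega(u/T)}{(\lambda+iu)^2}\,du.
$$

The function $\omega(u/T)(\lambda+iu)^{-2}$ has $L^1$ norm $O(T^{-1})$, and its second derivative has $L^1$ norm $O(T^{-3})$. Integrating by parts twice gives

$$
|\Psi(x)|\le\frac C{T(1+T^2x^2)}.
$$

Summing over intervals of length $1/T$ with (15), we get $\mathbb E_\lambda|\Psi(X-t)|=O(T^{-2})$. This proves (12). ∎

*Proof of Lemma A.1.* Replacing $K(\zeta)$ by $K(\zeta/\sigma)$ replaces $\tau$ by $\tau/\sigma$ and rescales the contour accordingly. We may therefore assume $\sigma=1$.

For $t\in[z/2,2z]$ and small $c$, we have $t-Y\in[0.4z,2.1z]\subseteq[1/10,c_1/\tau]$. On this range, (10) shows that $A_1$ is strictly decreasing and that

$$
A_1(s)=(1-\Phi(s))e^{O(\tau z^3)}.
$$

Moreover, $\log(1-\Phi)$ has slope at most $-0.4z$ there. Since $\tau z^3\le\eta_1z^2$ and $\rho\le\eta_1z$, a large absolute constant $M$ gives

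$$
\bar A_1(z+M\eta_1z)<\alpha<\bar A_1(z-M\eta_1z).
$$

This proves existence, uniqueness and the estimate for $t_*$. It follows that $h(t_*-Y)=h(z)(1+O(\eta_1))$. Averaging (10) over $Y$ gives

$$
\bar A[H](t_*)=h(z)\bar A_1(t_*)(1+O(\eta_1))=\phi(z)(1+O(\eta_1)),
$$

which completes (4).

Now let $K=K_X$, and put

$$
L(t)=\alpha t+\mathbb E(X+Y-t)_+,\qquad\widetilde L(t)=\alpha t+\bar A_2(t).
$$

On the window $|t-t_*|\le1/(100z)$, the bound on $(\log p)'$ gives $\mathbb Ep(t-Y)\asymp\phi(z)$. By (10) and (12), on this window,

$$
\widetilde L'(t_*)=0,\qquad\widetilde L''\asymp\phi(z),\qquad|L-\widetilde L|=O(\tau^2\phi(z)).
$$

Hence $L(t_*\pm M'\tau)>L(t_*)$ for a large absolute constant $M'$. These two points lie in the window because $\tau z\le c$. Since $L$ is convex, all its minimizers lie between them. Consequently $\min L=\widetilde L(t_*)+O(\tau^2\phi(z))$. By (2), this proves (5) and (6). ∎

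## B Supporting Arguments for Threshold Models: Proof of Theorem 4.2

It suffices to show that $\mathrm{PAR}=\alpha^{-1/(1-\gamma^2)+o(1)}\Delta_\alpha/\Delta_r$ along every sequence of models with $\alpha,\Delta_r,\eta\to0$. In this appendix, constants may depend on $\gamma$ and $\mu$. Along such a sequence,

$$
z\to\infty,\qquad\delta^2\asymp\Delta_r\to0,\qquad\tau/\delta\to0,\qquad\tau z\to0.
$$

Put $q=q_S(\alpha)$. By (5), $q=\gamma z(1+o(1))$.

**Quantifying Improvements by Expanding Access.** Optimal policies use the whole budget and rank by the observed score. So

$$
V_0(\alpha+\Delta_\alpha)-V_0(\alpha)=\int_\alpha^{\alpha+\Delta_\alpha}\Pr[U+R>-\mu-q_S(a)]\,da=(1+o(1))\Delta_\alpha.
$$

The last step uses $q_S(2\alpha)\to\infty$ and Chebyshev's inequality.

**Quantifying Improvements via Prediction.** Let $E_0$ and $E_1$ be the treated events before and after observing $U$, with ties broken by independent randomness. Define

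$$
m(t)=\Pr[E_1,\ S+U>t]-\Pr[E_0,\ S+U>t].
$$

With $N=-\mu-R$, independence gives $V_1(\alpha)-V_0(\alpha)=\mathbb E\,m(N)$. By (7), applied to the real-valued problem with scores $S$ and $S+U$,

$$
\int_{\mathbb R}m=W_{S+U}(\alpha)-W_S(\alpha)=(1+o(1))\Delta_r\phi(z).\tag{16}
$$

Since $\Pr[E_1,\ S+U>t]=\min\{\alpha,\Pr[S+U>t]\}$, we have

$$
m(t)=\min\big\{\Pr[E_0,\ S+U\le t],\ \Pr[E_0^c,\ S+U>t]\big\}.
$$

So $0\le m\le\alpha$, and the superlevel sets of $m$ are intervals. Using the first term for $t\le q$ and the second for $t>q$ gives

$$
m(t)\le\Pr\big[|U|\ge|S-q|+|t-q|\big].\tag{17}
$$

We will also use the bound $\mathbb Ee^{s|U|}\le2e^{\delta^2s^2}$ for $0\le s\le1/(2\tau)$, which follows from the grain of $U$.

*Step 1: the height of $m$.* We claim that

$$
\tau\sup m=o(\Delta_r\phi(z)).\tag{18}
$$

If $\delta z\ge1$, then $\tau\alpha\le\tau\phi(z)/z\le\tau z\,\delta^2\phi(z)$, which suffices. Suppose $\delta z<1$. Apply (11) to $S/\gamma$ at the point $t_*/\gamma$ of Lemma A.1. There $p\asymp\phi(z)$ by (4) and (10), and $|q-t_*|=O(\tau)$ by (5). Hence

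$$
\Pr[|S-q|\le x]\le C(x+\tau)e^{Czx}\phi(z).
$$

By (17) and Cauchy–Schwarz, $\sup m\le C\phi(z)\,\mathbb E[(|U|+\tau)e^{Cz|U|}]=O(\delta\phi(z))$. Since $\tau=o(\delta)$, (18) follows.

*Step 2: the tails of $m$.* Fix $\kappa\in(0,\gamma/2)$ and let $J=[q-\kappa z,q+\kappa z]$. For fixed $M$, the number $s=Mz+1/\delta$ is $o(1/\tau)$. For $x\ge\kappa z$, Markov's inequality gives

$$
\Pr[|U|\ge x]\le2\exp\big(2+2M^2\delta^2z^2-M\kappa z^2-x/\delta\big).
$$

Eventually $e^{-\kappa z/\delta}\le\delta^2$. As $M$ is arbitrary and $\delta\to0$, (17) shows that for every fixed $M'$, eventually

$$
\sup_{J^c}m+\int_{J^c}m\le\Delta_r\alpha^{M'}.\tag{19}
$$

*Step 3: the distribution of $N$ on $J$.* Let $\nu^2=1-\gamma^2-\delta^2$. Apply Lemma A.2 to $X=-R/\nu$ at the points $y=(t+\mu)/\nu$ with $t\in J$. Since $\tau z^3=o(z^2)$, the minimum $p_-$ and maximum $p_+$ of $p(y)$ over these points satisfy

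$$
p_\pm=\alpha^{\gamma^2/(1-\gamma^2)+O(\kappa)+o(1)}.
$$

Take the second difference of (12) at $y$, with step $x=C_0\tau/\nu$ for a large constant $C_0$. Because $xy\to0$, we have $A_2''=A_0\asymp p(y)$ on $[y-x,y+x]$. Thus

$$
x\Pr[|X-y|<x]\ge\mathbb E(x-|X-y|)_+\ge(cx^2-C\tau^2)p(y)\ge\tfrac c2x^2p(y).
$$

Together with (11), this shows that each interval of length $\ell=2C_0\tau$ centered in $J$ has $N$-probability between $c\ell p_-$ and $C\ell p_+$. By packing and covering, every interval $J'\subseteq J$ satisfies

$$
cp_-(|J'|-\ell)\le\Pr[N\in J']\le Cp_+(|J'|+2\ell).
$$

*Step 4: integrating over level sets.* Apply the last display to $J'=J\cap\{m>v\}$ and integrate over $0<v<\sup m$:

$$
cp_-\Big(\int_Jm-\ell\sup m\Big)\le\mathbb E[m(N)\mathbf 1\{N\in J\}]\le Cp_+\Big(\int_Jm+2\ell\sup m\Big).
$$

By (16), (18) and (19), both parentheses equal $(1+o(1))\Delta_r\phi(z)$. By (19) with large $M'$, the event $N\notin J$ contributes negligibly. Since $\phi(z)=\alpha^{1+o(1)}$,

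$$
V_1(\alpha)-V_0(\alpha)=\Delta_r\,\alpha^{1/(1-\gamma^2)+O(\kappa)+o(1)}.
$$

As $\kappa$ is arbitrarily small, the theorem follows. ∎

## C Supporting Arguments for Arbitrary Features: Proof of Theorem 5.1

**The Exact Formula.** Let $E$ be the treated event after the improvement, and put $\pi=\Pr[E\mid f_0]$ and $u=f_1-f_0$. Since $\mathbb E[u\mid f_0]=0$, Cauchy–Schwarz gives

$$
\mathbb E[w\mathbf 1_E]=\mathbb E[f_0\pi]+\mathbb E[u(\mathbf 1_E-\pi)]\le\mathbb E[f_0\pi]+\delta\sqrt{\mathbb E[\pi(1-\pi)]}.
$$

Conversely, take a feasible $\pi$ with $v=\mathbb E[\pi(1-\pi)]>0$. Let the current feature be $f_0$, and let the new feature $\xi$ be Bernoulli with parameter $\pi(f_0)$ given $f_0$. Set

$$
w=f_0+\delta(\xi-\pi)/\sqrt v+\text{noise},
$$

where the noise is independent and centered, with variance $1-\gamma^2-\delta^2$. Treating the units with $\xi=1$ attains the bound. If $v=0$, use $(1-s)\pi+s\alpha$ and let $s\to0$.

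**Gaussian Scores, Upper Bound.** Put $q=\mu+\gamma z>0$, $d=\phi(z)/\gamma$ and $\pi_*=\mathbf 1\{f_0>q\}$. For feasible $\pi$, we have $v\le\alpha$. The budget constraint gives $\mathbb E[(1-\pi_*)\pi]\le\mathbb E[\pi_*(1-\pi)]$, and so $\mathbb E[\pi_*(1-\pi)]\ge v/2$. The density of $f_0$ is at most $d$ above $q$. Therefore

$$
V_0(\alpha)-\mathbb E[f_0\pi]\ge\mathbb E[(f_0-q)\pi_*(1-\pi)]\ge\frac{v^2}{8d}.
$$

The gain is at most $\delta\sqrt v-v^2/(8d)$, which is positive only if $v<(8d\delta)^{2/3}$. It is therefore at most $\min\{\delta\sqrt\alpha,\,2(d\delta^4)^{1/3}\}$.

**Gaussian Scores, Lower Bound.** Let $x=\min\{\alpha/4,(d\delta/8)^{2/3}\}$. Set $\pi=1$ on the top $\alpha-x$ of the scores, $\pi=1/2$ on the next $2x$, and $\pi=0$ elsewhere. Then $v=x/2$.

The function $a\mapsto\phi(z_a)$ is concave and increasing on $(0,1/2]$ and tends to zero at zero. So the density of $f_0$ is at least $d/2$ on the randomized band. Scores in the band differ by at most $4x/d$, and hence $V_0(\alpha)-\mathbb E[f_0\pi]\le2x^2/d$. It follows that

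$$
V^*(\alpha)-V_0(\alpha)\ge\delta\sqrt{x/2}-\frac{2x^2}d\ge\Big(\frac1{\sqrt2}-\frac14\Big)\delta\sqrt x.
$$

This matches the upper bound up to a constant. ∎
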